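# PRODUCTS OF RESOLVENTS IN PLACE OF GATES: NONEXPANSIVE RETRACTIONS AND SHARP SELECTION ESTIMATES IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $\mathbb R$-tree, the gate of a point in a closed convex set depends nonexpansively on the point and on the set. We construct a substitute for the gate in an arbitrary Hadamard space, as an infinite product of resolvents of convex functions. Given $k\ge2$ nonempty closed convex sets at finite Hausdorff distance from one another, we obtain nonexpansive retractions onto them satisfying
$$d^2(R_Kx,R_Ly)\le d^2(x,y)+C\log k\cdot\mathcal H^2(K,L),$$
where $C$ is an absolute constant. In particular, the sets admit a selection with Lipschitz constant $O(\sqrt{\log k})$. This order is optimal in every Hadamard space of infinite geometric dimension. The result is a case of an entropy estimate that also covers infinite families. As a further consequence, a Lipschitz multivalued mapping with closed convex values, whose domain has metric entropy $O(t^{-\alpha})$, has a Hölder selection of exponent $\frac{2+\alpha}{2+2\alpha}$. This exponent is optimal already in Hilbert space.

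*2020 Mathematics Subject Classification.* 47H04, 47H09, 54C65, 53C23.

*Key words and phrases.* Gate condition, Lipschitz selection, nonexpansive retraction, resolvent, CAT(0) space, metric entropy.

## 1. Introduction

Let $(X,d)$ be a Hadamard space and let $CC(X)$ be the family of its nonempty closed convex subsets. For $K,L\in CC(X)$, we write
$$\mathcal H(K,L)=\max\Big\{\sup_{x\in K}dist(x,L),\ \sup_{y\in L}dist(y,K)\Big\}\in[0,\infty].$$
A *selection* of a family $\mathcal K\subset CC(X)$ is a map $s:\mathcal K\to X$ with $s(K)\in K$. A selection of a multivalued mapping $T:M\to CC(X)$ is a map $s:M\to X$ with $s(m)\in Tm$. A point $y\in K$ is the *gate* of $a\in X$ in $K$ if $d(a,z)=d(a,y)+d(y,z)$ for all $z\in K$. When the gate exists, it equals the metric projection $P_Ka$.

In 2007, Markin used the following fact to study multivalued mappings on trees.

**Theorem 1.1** ([15]). *Let $K,L$ be nonempty bounded closed convex subsets of a complete $\mathbb R$-tree $X$. Then*
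$$d(P_Ka,P_La)\le\mathcal H(K,L)\quad\text{for all }a\in X.\tag{1.1}$$

Samanmit and Panyanak [19] based their gate condition on this inequality, and Phuengrattana [17] applied it to strictly pseudononspreading mappings. In 2022, Abass, Cholamjiak, Izuchukwu, Jolaoso and Narain [1] carried the gate condition to Hadamard spaces and combined it with products of resolvents. In each case, (1.1) converts information on the Hausdorff distance into information on selected points.

Outside trees, gates seldom exist. In a Hilbert space, a point $a\notin K$ has a gate in $K$ only if $K$ lies on a ray. The metric projection is a poor replacement, even for two sets. In the plane, let $a=(0,1)$, and let $K$ and $L$ be the segments from the origin to $(t,0)$ and to $(t,t^2)$. Then
$$\mathcal H(K,L)\le t^2,\qquad d(P_Ka,P_La)=\frac{t}{\sqrt{1+t^2}}.\tag{1.2}$$
In general, projections obey only a Hölder estimate of exponent $1/2$ on bounded sets; see [8, Lemma 4.2]. This raises the following question.

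**Question.** How much of (1.1) survives in an arbitrary Hadamard space, if the gate may be replaced by any nonexpansive retraction?

In $\mathbb R^n$, the Steiner point is a Lipschitz selection of the compact convex sets, with constant of order $\sqrt n$; see [4]. Fefferman and Shvartsman [10] treated convex sets of bounded dimension in Banach spaces. Lang, Pavlović and Schroeder [14] solved the related extension problem for several classes of Hadamard manifolds. In an infinite-dimensional Banach space, however, the bounded closed convex sets have no uniformly continuous selection [18]. An estimate valid in all Hadamard spaces must therefore take the size of the family into account.

For a family of $k$ sets, known tools give a selection with Lipschitz constant $O(\log k)$. One approximates the family by random trees [9], selects along each tree by successive projections, and takes barycenters [20]. For the extension of single-valued maps from $k$ points into Hilbert space, Johnson and Lindenstrauss [11] obtained the order $\sqrt{\log k}$. Mendel and Naor [16] developed the corresponding extension theory for Hadamard targets. Extension theorems do not, however, keep the values inside prescribed convex sets.

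Motivated by these results, we prove the following.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $X$ be a Hadamard space, and let $\mathcal K\subset CC(X)$ consist of $k\ge2$ sets at finite Hausdorff distance from one another. Then there are nonexpansive retractions $R_K:X\to K$, $K\in\mathcal K$, such that*
$$d^2(R_Kx,R_Ly)\le d^2(x,y)+C\log k\cdot\mathcal H^2(K,L)\tag{1.3}$$
*for all $K,L\in\mathcal K$ and $x,y\in X$.*

Our contributions may be summarized as follows.

- Theorem 1.2 needs no gates, compactness, smoothness or bound on the dimension. The resulting selection constant $O(\sqrt{\log k})$ has the optimal order in every Hadamard space of infinite geometric dimension (Theorem 4.3).
- We prove a general estimate in which $\log k$ is replaced by an entropy integral (Theorem 3.4).
- For Lipschitz multivalued mappings with closed convex values, we obtain selections with modulus $O(\delta\sqrt{\log(1/\delta)})$ on bounded subsets of finite-dimensional normed spaces. On domains of metric entropy $O(t^{-\alpha})$, we find the optimal Hölder exponent (Corollary 3.6 and Theorem 4.4).
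- The retractions are explicit. For convex functions $f_{K,\tau}$ defined in Section 3, they are given by the proximal scheme
$$\begin{cases}x_j=x&\text{for all sufficiently negative }j\in\mathbb Z,\\ x_j=\arg\min\limits_{y\in X}\big[f_{K,2^{-j}}(y)+\tfrac12d^2(y,x_{j-1})\big]&\text{for all }j\in\mathbb Z,\\ R_Kx=\lim\limits_{j\to\infty}x_j.\end{cases}\tag{1.4}$$

The main point of the proof is that the errors made by these resolvents, when $K$ is replaced by $L$, add up in squares. The telescoping of mass ratios over scales is borrowed from the theory of random metric partitions [9]. The form of the entropy integral is inspired by majorizing measures [21].

## 2. Preliminaries

A Hadamard space is a complete CAT(0) space. We write $(1-t)z\oplus ty$ for the point of the geodesic from $z$ to $y$ at distance $t\,d(z,y)$ from $z$. For $K\in CC(X)$, the function $dist(\cdot,K)$ is convex and the projection $P_K$ is nonexpansive; see [2, 6]. We shall often use the inequality
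$$|dist(x,K)-dist(x,L)|\le\mathcal H(K,L).\tag{2.1}$$

**Lemma 2.1** ([2, 5]). *For points of a Hadamard space and $t\in[0,1]$, we have*

(1) $d^2((1-t)z\oplus ty,x)\le(1-t)d^2(z,x)+t\,d^2(y,x)-t(1-t)d^2(z,y)$;

(2) $d^2(x,z')+d^2(x',z)-d^2(x,z)-d^2(x',z')\le2d(x,x')d(z,z')$.

**Lemma 2.2** ([12]). *Let $f$ be a continuous convex function on a Hadamard space $X$ and let $x\in X$. Then $f+\frac12d^2(\cdot,x)$ has a unique minimizer.*

This minimizer is denoted by $J^fx$, and $J^f$ is called the resolvent of $f$.

The *geometric dimension* of $X$ is the supremum of the topological dimensions of its compact subsets. The next fact is needed only for Theorem 4.3.

**Lemma 2.3** ([13, Theorem 7.1]; see also [7, proof of Theorem 1.3]). *Let $X$ be a Hadamard space of geometric dimension at least $N$. Then some ultralimit of pointed rescaled copies $(X,\lambda_nd,o_n)$ contains an isometric copy of Euclidean $\mathbb R^N$.*

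Such an ultralimit is itself a Hadamard space [6].

Finally, with $a_+=\max\{a,0\}$, put
$$\theta(u,\sigma)=e^{-4\sigma}(e^{u-\sigma}-1)_+=(e^{u-5\sigma}-e^{-4\sigma})_+ .$$
This function is nondecreasing in $u$, nonincreasing in $\sigma$, and zero for $u\le\sigma$.

**Lemma 2.4.** *If $|\sigma-\sigma'|\le\eta$, then for all real $u,u'$,*
$$\big(\theta(u,\sigma)-\theta(u',\sigma')\big)(u'-u)\le7\min\{\eta,\eta^2\}\big(e^{u-5\sigma}+e^{u'-5\sigma'}\big).$$

*Proof.* By symmetry, we may assume that $s=u'-u\ge0$. We have
$$\theta(u',\sigma')\ge\theta(u',\sigma+\eta)\ge\theta(u'-5\eta,\sigma).$$
If $s\ge5\eta$, the left side of the claimed inequality is therefore nonpositive. If $s<5\eta$, then
$$\theta(u,\sigma)-\theta(u',\sigma')\le e^{u-5\sigma}\big(1-e^{-(5\eta-s)}\big)\le e^{u-5\sigma}\min\{1,5\eta-s\}.$$
It remains to note that $s\min\{1,5\eta-s\}\le\min\{5\eta,25\eta^2/4\}$. □

## 3. Main results

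Throughout this section, $X$ is a Hadamard space. We fix a finite or countable family $(A_i)_{i\in I}$ in $CC(X)$, with repetitions allowed and with all distances $\mathcal H(A_i,A_l)$ finite. We also fix weights $\mu_i>0$ with $\sum_i\mu_i=1$.

For $K\in CC(X)$ at finite Hausdorff distance from the sets $A_i$, define
$$Z_K(\tau)=\sum_i\mu_ie^{-\mathcal H(K,A_i)/\tau},\qquad \ell_K(\tau)=\log\frac{e}{Z_K(\tau)},\qquad \Phi_K(\delta)=\int_0^\delta\ell_K(\tau)\,d\tau .$$
The function $Z_K$ is nondecreasing with values in $(0,1]$. Hence $\ell_K$ is nonincreasing and $\ell_K\ge1$. We call $K$ *admissible* if $\Phi_K(1)<\infty$.

For given $K$ and $\tau>0$, put
$$h_i=\frac{\mathcal H(K,A_i)}{\tau},\qquad \sigma_i=1+\max\{h_i,1\},\qquad u_i(x)=\frac{dist(x,A_i)}{\tau},\qquad w_i=\frac{\mu_i}{Z_{A_i}(\tau)}.$$
It is essential that $u_i$ and $w_i$ do not depend on $K$. Write $E(x)=dist(x,K)/\tau$. By (2.1) and the triangle inequality for $\mathcal H$,
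$$|u_i(x)-E(x)|\le h_i,\qquad 1+h_i\le\sigma_i\le2+h_i,\qquad \frac{\mu_ie^{-h_i}}{Z_K(\tau)}\le w_i\le\frac{\mu_ie^{h_i}}{Z_K(\tau)}.\tag{3.1}$$
Thus the numbers $g_i(x)=w_ie^{u_i(x)-5\sigma_i}$ satisfy
$$e^{E(x)-10}\,\frac{\mu_ie^{-7h_i}}{Z_K(\tau)}\le g_i(x)\le e^{E(x)-5}\,\frac{\mu_ie^{-3h_i}}{Z_K(\tau)}.\tag{3.2}$$

The function used in (1.4) is
$$f_{K,\tau}(x)=\tau^2\sum_iw_i\int_0^{u_i(x)}\theta(s,\sigma_i)\,ds .$$
Each summand is a nondecreasing convex function of the convex function $u_i$, and it lies between $0$ and $\tau^2g_i(x)$. By (3.2), the series converges uniformly on bounded sets. Hence $f_{K,\tau}$ is nonnegative, continuous and convex. We denote its resolvent by $J_{K,\tau}$.

If $E(x)\le1$, then $u_i(x)\le\sigma_i$ for all $i$. Consequently,
$$dist(x,K)\le\tau\quad\Longrightarrow\quad f_{K,\tau}(x)=0\ \text{ and }\ J_{K,\tau}x=x.\tag{3.3}$$

**Lemma 3.1.** *Let $z=J_{K,\tau}x$ and $\theta_i=\theta(u_i(z),\sigma_i)$. Then, for every $y\in X$,*
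$$d^2(x,z)+d^2(z,y)-d^2(x,y)\le2\tau^2\sum_iw_i\theta_i\big(u_i(y)-u_i(z)\big).\tag{3.4}$$
*Let also $z'=J_{L,\tau}x'$ and $\delta=\mathcal H(K,L)$, and let $\sigma_i',g_i'$ be the quantities associated with $L$. Then*
$$d^2(z,z')\le d^2(x,x')+14\min\{\delta\tau,\delta^2\}\sum_{i:\ \sigma_i\ne\sigma_i'}\big(g_i(z)+g_i'(z')\big).\tag{3.5}$$

*Proof.* Let $z_t=(1-t)z\oplus ty$ and $\Delta_i=u_i(y)-u_i(z)$. By convexity, $u_i(z_t)\le u_i(z)+t\Delta_i$. The minimality of $z$ and Lemma 2.1(1) give
$$0\le\tau^2\sum_iw_i\int_{u_i(z)}^{u_i(z)+t\Delta_i}\theta(s,\sigma_i)\,ds+\frac t2\Big(d^2(x,y)-d^2(x,z)-(1-t)d^2(z,y)\Big).$$
Divide by $t$ and let $t\to0$. Dominated convergence applies, because $|\Delta_i|\le d(y,z)/\tau$ and $\sum_ig_i(z)<\infty$. This proves (3.4).

Now use (3.4) with $y=z'$, and add the corresponding inequality for $z'$ with $y=z$. By Lemma 2.1(2), the sum of the left sides is at least
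$$2d^2(z,z')-2d(x,x')d(z,z')\ge d^2(z,z')-d^2(x,x').$$
The sum of the right sides equals
$$2\tau^2\sum_iw_i\big(\theta(u_i(z),\sigma_i)-\theta(u_i(z'),\sigma_i')\big)\big(u_i(z')-u_i(z)\big).$$
The terms with $\sigma_i=\sigma_i'$ are nonpositive. To the remaining terms we apply Lemma 2.4 with $\eta=\delta/\tau$, and (3.5) follows. □

We next estimate the sum in (3.5) and the progress made in one step.

**Lemma 3.2.** *Let $z=J_{K,\tau}x$ and $D=\log\big(Z_K(\tau)/Z_K(\tau/8)\big)$. Then*

(1) $d(x,z)\le dist(x,K)$;

(2) $\sum_ig_i(z)\le1+2E(x)$;

(3) $E(z)\le10+D+\log(1+2E(x))$;

(4) $\sum_{i:\ h_i>1/2}g_i(z)\le e^{E(z)-5}D$.

*Proof.* (1) Compare $z$ with $P_Kx$ in the definition of the resolvent, and use (3.3) and $f_{K,\tau}\ge0$.

(2) Write $u_i=u_i(z)$ and $g_i=g_i(z)$, and let $I_0=\{i:u_i\le3h_i\}$. By (3.1),
$$\sum_{i\in I_0}g_i\le\frac{e^{-5}}{Z_K(\tau)}\sum_i\mu_ie^{-h_i}=e^{-5}.$$
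If $E(z)=0$, then $I_0=I$ and we are done. Suppose that $E(z)>0$.

For $i\notin I_0$, we have $E(z)\le u_i+h_i\le2(u_i-h_i)$. Apply (3.4) with $y=P_Kz$. Here $u_i(y)\le h_i$ and $d(x,y)\le d(x,z)+d(z,y)$. Together with (1), this gives
$$\sum_iw_i\theta_i(u_i-h_i)\le\frac{d(x,z)\,d(z,y)}{\tau^2}\le E(x)E(z).$$
All terms on the left are nonnegative, since $\theta_i>0$ implies $u_i>h_i$. Hence $\sum_{i\notin I_0}w_i\theta_i\le2E(x)$.

Finally, $g_i\le w_i\theta_i+w_ie^{-4\sigma_i}$, and $\sum_iw_ie^{-4\sigma_i}\le e^{-4}$ by (3.1). Therefore
$$\sum_ig_i\le e^{-5}+e^{-4}+2E(x)\le1+2E(x).$$

(3) The lower bound in (3.2) yields $\sum_ig_i\ge e^{E(z)-10-D}$. Combine this with (2).

(4) For $h>1/2$, we have $e^{-3h}\le e^{-h}-e^{-8h}$. By the upper bound in (3.2), the sum in question is at most
$$e^{E(z)-5}\,\frac{Z_K(\tau)-Z_K(\tau/8)}{Z_K(\tau)}=e^{E(z)-5}(1-e^{-D})\le e^{E(z)-5}D.\qquad\square$$

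Let $\tau_j=2^{-j}$ for $j\in\mathbb Z$. By (3.3), the first two lines of (1.4) define a unique sequence $\{x_j\}$ for each $x\in X$. With all quantities evaluated at the scale $\tau_j$, put
$$G_j=\sum_ig_i(x_j),\qquad G_j^*=\sum_{i:\ h_i>1/2}g_i(x_j).$$

**Lemma 3.3.** *Let $K$ be admissible and $x\in X$. Then $\{x_j\}$ converges strongly to a point of $K$. Moreover, for every $\delta>0$,*
$$\sum_{j:\ \tau_j\ge2\delta}G_j^*\le24e^{20}\,\frac{\Phi_K(\delta)}{\delta},\qquad\sum_{j:\ \tau_j<2\delta}\tau_jG_j\le872\,\Phi_K(\delta).\tag{3.6}$$

*Proof.* Put
$$E_j=\frac{dist(x_j,K)}{\tau_j},\qquad D_j=\log\frac{Z_K(\tau_j)}{Z_K(\tau_{j+3})},\qquad S_j=\sum_{l\le j}2^{l-j}D_l .$$
The numbers $D_l$ are nonnegative, their sum telescopes, and $Z_K\le1$. Hence
$$S_j\le\sum_{l\le j}D_l\le3\ell_K(\tau_j/8),\qquad\sum_{l\le j}S_l\le6\ell_K(\tau_j/8).\tag{3.7}$$

Note that $dist(x_{j-1},K)/\tau_j=2E_{j-1}$, and that $\log(1+4s)\le2+s/2$ for $s\ge0$. Lemma 3.2(3) thus gives
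$$E_j\le12+D_j+\tfrac12E_{j-1}.$$
We have $E_j\le1$ for all sufficiently negative $j$, and $S_j=D_j+\frac12S_{j-1}$. By induction, and then by Lemma 3.2(2),
$$E_j\le24+S_j,\qquad G_j\le1+4E_{j-1}\le97+4S_{j-1}.\tag{3.8}$$

*Convergence.* By Lemma 3.2(1), (3.7) and (3.8),
$$d(x_j,x_{j+1})\le dist(x_j,K)\le27\,\tau_j\,\ell_K(\tau_j/8).$$
The right side is summable over $j\ge0$, because $\ell_K$ is nonincreasing and integrable near $0$. Hence $\{x_j\}$ converges, and its limit lies in $K$.

*Large scales.* We claim that $G_j^*\le e^{20}S_j$ for all $j$. If $S_j\le1$, then $E_j\le25$, and the claim follows from Lemma 3.2(4) and $D_j\le S_j$. If $S_j>1$, then (3.8) and $S_{j-1}\le2S_j$ give $G_j^*\le G_j\le105S_j$. This proves the claim. By (3.7),
$$\sum_{\tau_j\ge2\delta}G_j^*\le6e^{20}\ell_K(\delta/4)\le24e^{20}\,\frac{\Phi_K(\delta)}{\delta}.$$

*Small scales.* By (3.7) and (3.8), $G_j\le109\,\ell_K(\tau_j/4)$. Also,
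$$\tau_j\,\ell_K(\tau_j/4)\le8\int_{\tau_j/8}^{\tau_j/4}\ell_K(\tau)\,d\tau .$$
For $\tau_j<2\delta$, these intervals have disjoint interiors and lie in $(0,\delta)$. Summation gives the second inequality in (3.6). □

**Theorem 3.4.** *Let $X$, $(A_i)$ and $(\mu_i)$ be as above. For each admissible $K$, scheme (1.4) defines a nonexpansive retraction $R_K$ of $X$ onto $K$. If $K$ and $L$ are admissible and $\delta=\mathcal H(K,L)$, then*
$$d^2(R_Kx,R_Ly)\le d^2(x,y)+C_0\,\delta\,\big(\Phi_K(\delta)+\Phi_L(\delta)\big)\quad\text{for all }x,y\in X,\tag{3.9}$$
*where $C_0$ is an absolute constant.*

*Proof.* By Lemma 3.3, $R_Kx$ exists and belongs to $K$. By (3.3), $R_Kx=x$ for $x\in K$. Inequality (3.5) with $L=K$ shows that each $J_{K,\tau}$ is nonexpansive. Hence so is $R_K$.

Now let $\delta>0$. Let $\{x_j\}$ and $\{y_j\}$ be the sequences generated from $(K,x)$ and $(L,y)$, and mark the quantities belonging to the second sequence with a prime. For sufficiently negative $j$, we have $x_j=x$ and $y_j=y$.

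**Case 1: $\tau_j\ge2\delta$.** If $\sigma_i\ne\sigma_i'$, then $\max\{h_i,h_i'\}>1$. Since $|h_i-h_i'|\le1/2$, both $h_i$ and $h_i'$ exceed $1/2$. So (3.5) gives
$$d^2(x_j,y_j)\le d^2(x_{j-1},y_{j-1})+14\delta^2\big(G_j^*+G_j^{*\prime}\big).$$

**Case 2: $\tau_j<2\delta$.** Here (3.5) gives
$$d^2(x_j,y_j)\le d^2(x_{j-1},y_{j-1})+14\delta\,\tau_j\big(G_j+G_j'\big).$$

Sum over $j$ and apply (3.6). We obtain (3.9) with $C_0=14(24e^{20}+872)$. □

We have not tried to optimize $C_0$. We now derive the consequences of Theorem 3.4.

*Proof of Theorem 1.2.* Give each member of $\mathcal K$ the weight $1/k$. For $K\in\mathcal K$, we have $Z_K\ge1/k$. Thus $K$ is admissible and $\Phi_K(\delta)\le\delta\log(ek)\le3\delta\log k$. Now apply (3.9). □

**Corollary 3.5.** *Let $A_1,A_2,\dots\in CC(X)$ be at finite Hausdorff distance from one another. Then there are nonexpansive retractions $R_i:X\to A_i$ such that*
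$$d^2(R_ix,R_ly)\le d^2(x,y)+8C_0\log(l+1)\,\mathcal H^2(A_i,A_l)$$
*for all $i\le l$ and $x,y\in X$.*

*Proof.* Take $\mu_i=1/(i(i+1))$. Then $\ell_{A_i}\le\log(e/\mu_i)\le4\log(i+1)$, and (3.9) applies. □

For a metric space $(M,\rho)$, let $\mathcal N(t)$ be the least number of closed balls of radius $t$ that cover $M$.

**Corollary 3.6.** *Let $(M,\rho)$ have diameter at most $1$, and let $T:M\to CC(X)$ satisfy $\mathcal H(Tm,Tm')\le\rho(m,m')$. In each of the two cases below, there are nonexpansive retractions $R_m:X\to Tm$ such that*
$$d^2(R_mx,R_{m'}y)\le d^2(x,y)+\omega^2\big(\rho(m,m')\big)$$
*for all $m,m'\in M$ and $x,y\in X$.*

(1) *If $M$ is a subset of a normed space of dimension $q\ge1$, we may take*
$$\omega(\delta)=4\delta\sqrt{C_0\,q\log(6/\delta)}.$$

(2) *If $\log\mathcal N(t)\le Bt^{-\alpha}$ for $0<t\le1$, where $\alpha,B>0$, we may take*
$$\omega(\delta)=C(\alpha,B)\,\delta^{\frac{2+\alpha}{2+2\alpha}}.$$

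*In either case, for every $m_0\in M$ and $p\in Tm_0$, the mapping $T$ has a selection $s$ with $s(m_0)=p$ and modulus of continuity $\omega$.*

*Proof.* For each $n\ge1$, choose the centers of $\mathcal N(2^{-n})$ balls of radius $2^{-n}$ covering $M$. For each such center $c$, include $Tc$ in the family $(A_i)$ with weight $2^{-n}/\mathcal N(2^{-n})$.

Given $t\in(0,1]$, choose $n\ge1$ with $t/2\le2^{-n}\le t$. Every $m\in M$ lies within distance $t$ of a center of level $n$. Keeping only the corresponding term of $Z_{Tm}$, we get
$$\ell_{Tm}(\tau)\le1+\frac t\tau+\log\frac2t+\log\mathcal N(t/2).\tag{3.10}$$

In case (1), we have $\mathcal N(t)\le(3/t)^q$. Taking $t=\tau\le1$ gives $\ell_{Tm}(\tau)\le4q\log(6/\tau)$. Hence $\Phi_{Tm}(\delta)\le8q\,\delta\log(6/\delta)$ for $\delta\le1$.

In case (2), take $t=\tau^{1/(1+\alpha)}$. Then $\ell_{Tm}(\tau)\le C'(\alpha,B)\,\tau^{-\alpha/(1+\alpha)}$ for $\tau\le1$. Hence $\Phi_{Tm}(\delta)\le(1+\alpha)C'(\alpha,B)\,\delta^{1/(1+\alpha)}$ for $\delta\le1$.

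In both cases every $Tm$ is admissible. Put $R_m=R_{Tm}$ and apply (3.9), noting that $\delta\mapsto\delta\,\Phi_{Tm}(\delta)$ is increasing. For the last assertion, take $s(m)=R_mp$. □

## 4. Application and Examples

### 4.1. Perturbed convex feasibility problems

Methods for convex feasibility apply retractions onto a sequence of sets, which may be known only approximately. For the retractions above, the errors in the sets accumulate in squares, whether or not the sets have a common point.

**Theorem 4.1.** *Let $K_n$ and $L_n$, $n\ge1$, be nonempty bounded closed convex subsets of a Hadamard space $X$. There are nonexpansive retractions $R_n:X\to K_n$ and $R_n'':X\to L_n$, constructed jointly from the two sequences, such that any orbits $x_n=R_nx_{n-1}$ and $y_n=R_n''y_{n-1}$ satisfy*
$$d^2(x_n,y_n)\le d^2(x_0,y_0)+8C_0\sum_{l=1}^n\log(2l+1)\,\mathcal H^2(K_l,L_l).$$

*Proof.* Apply Corollary 3.5 to the sequence $K_1,L_1,K_2,L_2,\dots$ and add the resulting inequalities. □

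By (1.2), metric projections satisfy no such estimate, even for $n=1$.

### 4.2. Examples showing sharpness

All our lower bounds come from the following example, which uses the classical device of averaging over a discrete cube.

**Example 4.2.** For $\varepsilon\in\{-1,1\}^N$, consider the convex subset of Euclidean space
$$K_\varepsilon=\{y\in[-1,1]^N:\langle y,\varepsilon\rangle\ge N/2\}.$$
Call $\varepsilon$ and $\varepsilon'$ *adjacent* if they differ in exactly one coordinate. Then:

(a) $\mathcal H(K_\varepsilon,K_{\varepsilon'})\le8/\sqrt N$ for adjacent $\varepsilon,\varepsilon'$;

(b) for every choice of points $s(\varepsilon)\in K_\varepsilon$, some adjacent pair satisfies $\|s(\varepsilon)-s(\varepsilon')\|\ge1$.

To prove (a), let $y\in K_\varepsilon$. Then $\langle y,\varepsilon'\rangle\ge N/2-2$. For $t=4/(N+4)$, the point $(1-t)y+t\varepsilon'$ lies in $K_{\varepsilon'}$, and its distance from $y$ is at most $2t\sqrt N\le8/\sqrt N$.

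To prove (b), average the inequality $\sum_i\varepsilon_is_i(\varepsilon)\ge N/2$ over $\varepsilon$. For some $i$, the mean of $\varepsilon_is_i(\varepsilon)$ is at least $1/2$. Let $\varepsilon^{(i)}$ denote $\varepsilon$ with its $i$th sign reversed. Then the mean of $\varepsilon_i\big(s_i(\varepsilon)-s_i(\varepsilon^{(i)})\big)$ is at least $1$, and (b) follows.

**Theorem 4.3.** *Let $X$ be a Hadamard space of infinite geometric dimension and let $k\ge2$. Let $\Lambda_X(k)$ be the infimum of all $\Lambda$ such that every family of at most $k$ nonempty bounded closed convex subsets of $X$ has a $\Lambda$-Lipschitz selection with respect to $\mathcal H$. Then*
$$\tfrac19\sqrt{\lfloor\log_2k\rfloor}\le\Lambda_X(k)\le\sqrt{C\log k}.$$

*Proof.* For the upper bound, fix $a\in X$ and use the selection $K\mapsto R_Ka$ from Theorem 1.2.

For the lower bound, let $N=\lfloor\log_2k\rfloor$ and let $\Lambda$ have the stated property. By Lemma 2.3, some ultralimit $\widehat X$ of rescaled copies $X_n$ of $X$ contains $\mathbb R^N$. Choose finite sets $Q_\varepsilon\subset K_\varepsilon$ with $\mathcal H(Q_\varepsilon,K_\varepsilon)\le1/\sqrt N$. By (a), $\mathcal H(Q_\varepsilon,Q_{\varepsilon'})\le9/\sqrt N$ for adjacent pairs.

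Represent the points of $Q_\varepsilon$ by sequences. This gives finite sets $Q_\varepsilon^n\subset X_n$; let $K_\varepsilon^n$ be their closed convex hulls. Closed neighborhoods of convex sets are convex, so
$$\mathcal H(K_\varepsilon^n,K_{\varepsilon'}^n)\le\mathcal H(Q_\varepsilon^n,Q_{\varepsilon'}^n).$$
For each $n$, take a $\Lambda$-Lipschitz selection of these at most $k$ sets. In the ultralimit, we obtain points $\widehat s(\varepsilon)\in\widehat X$, and adjacent ones are at distance at most $9\Lambda/\sqrt N$. Since balls are convex,
$$d(\widehat s(\varepsilon),z)\le\max_{v\in Q_\varepsilon}\|v-z\|\quad\text{for all }z\in\mathbb R^N.$$

Let $s(\varepsilon)$ be the metric projection of $\widehat s(\varepsilon)$ onto the closed convex set $\mathbb R^N$. The projection is nonexpansive, so both estimates remain valid for $s$. Thus $s(\varepsilon)$ lies in every Euclidean ball containing $Q_\varepsilon$. It therefore lies in the convex hull of $Q_\varepsilon$, and hence in $K_\varepsilon$. By (b), $9\Lambda/\sqrt N\ge1$. □

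**Theorem 4.4.** *Let $\alpha>0$. There are a metric space $(M,\rho)$ of diameter at most $1$, with $\log\mathcal N(t)\le2t^{-\alpha}$ for $0<t\le1$, and a $1$-Lipschitz mapping $T$ from $M$ to the nonempty compact convex subsets of $\ell_2$, such that no selection of $T$ is Hölder continuous with exponent greater than $\frac{2+\alpha}{2+2\alpha}$.*

*Proof.* Put $r_N=N^{-1/\alpha}$. Let $M$ be the disjoint union of a point $o$ and the cubes $M_N=\{-1,1\}^N$, $N\ge1$. Define $\rho$ as follows:

- on $M_N$, it is $r_N/N$ times the Hamming distance;
- between points of $M_N$ and $M_{N'}$ with $N\ne N'$, it is $\max\{r_N,r_{N'}\}$;
- between $o$ and points of $M_N$, it is $r_N$.

This is a metric of diameter at most $1$. The ball of radius $t$ about $o$ contains every $M_N$ with $N\ge t^{-\alpha}$. Therefore
$$\mathcal N(t)\le1+\sum_{1\le N<t^{-\alpha}}2^N\le2^{t^{-\alpha}+1},$$
which gives the entropy bound.

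Regard $\mathbb R^N$ as a subspace of $\ell_2$, and set
$$To=\{0\},\qquad T\varepsilon=\frac{r_N}{8\sqrt N}\,K_\varepsilon\quad(\varepsilon\in M_N).$$
By (a), $T$ is $1$-Lipschitz on each $M_N$. Its values on $M_N$ lie in the ball of radius $r_N/8$ about $0$, so $T$ is $1$-Lipschitz on all of $M$.

Let $s$ be a selection of $T$. By (b), each $M_N$ contains an adjacent pair, at distance $\delta_N=N^{-1-1/\alpha}$, for which
$$\|s(\varepsilon)-s(\varepsilon')\|\ge\frac{r_N}{8\sqrt N}=\frac18\,\delta_N^{\frac{2+\alpha}{2+2\alpha}}.$$
Since $\delta_N\to0$, the assertion follows. □

### 4.3. Conclusion

Products of resolvents provide nonexpansive retractions that vary with the target set in a controlled way in every Hadamard space. For $k$ sets at finite Hausdorff distance, they recover the gate inequality (1.1) up to a factor of order $\sqrt{\log k}$. In infinite geometric dimension, no selection rule achieves a smaller order. The same construction gives the optimal Hölder exponent for selections over domains of metric entropy $O(t^{-\alpha})$.

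Our constants exceed $1$, so the selections obtained from a quasi-nonexpansive multivalued mapping are not guaranteed to be quasi-nonexpansive. In particular, we do not claim that the gate condition can simply be deleted from the convergence theorem of [1].
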